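# Feedback in Deep Pursuit: Instability for Every Fixed Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep pursuit infers all layers of a sparse model in one convex program. It was proposed as a more robust replacement for Layered Basis Pursuit (LBP). Under local sparsity and attacks of local amplitude $\epsilon$, the error of LBP is bounded independently of the network width $M$. We prove that deep pursuit has no such guarantee. For every depth $K\ge2$ and arbitrarily small mutual coherence $\mu>0$, there are twelve instances such that every convex regularizer errs by more than $\mu\lfloor (M-2)/4\rfloor\epsilon$ in some coordinate of one of them. Linear growth in $M$ is the exact worst-case order. The error remains unbounded if a separate $\ell_1$ weight for each atom is fitted to the dictionaries. We also determine, up to a constant factor, how much the feedback must be damped to restore stability: at local sparsity $s$, the weights of the reconstruction terms must decrease by a factor of order $s$ per layer.

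## 1 Introduction

Small adversarial perturbations can change the decision of a deep network. Sparse coding is one of the few settings where robustness can be proved. Basis Pursuit is stable under local conditions on the code and the noise [Papyan et al., 2017b], and so is its cascade, LBP [Papyan et al., 2017a; Romano et al., 2020]. The coordinatewise error bound of LBP grows with the depth, but not with the width.

To avoid the growth with depth, Cazenavette et al. [2021] introduced *deep pursuit*, which minimizes the sum of the layerwise objectives. Each layer then receives feedback from the next one. Boutin et al. [2020] studied the two-layer version experimentally. Szeghy et al. [2022] extended the local stability theory to general dictionaries, unequal weights, group norms and elastic norms. They applied it to deep pursuit by stacking the layers into one dictionary, and concluded that errors do not accumulate there.

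Their condition concerns the stacked dictionary. We ask whether it can be replaced by the layerwise conditions that suffice for LBP. The answer is negative, and no further choice of groups, norms or weights made in advance changes it.

This paper contributes the following:

- a proof that, in a chain network, the stacked condition holds only for the zero code,
- a lower bound, linear in the width, for all convex regularizers, and an upper bound of the same order,
- a stability theorem for deep pursuit with damped feedback, where the order of the damping is optimal,
- lower bounds for weights fitted to the dictionaries and for signals without cancellation.

We know of no earlier lower bound for deep pursuit. Other analyses of the multi-layer model give guarantees for different programs [Sulam et al., 2018; Aberdam et al., 2019]. The closest lower bounds concern prediction error in single-layer regression [Zhang et al., 2017; Bellec, 2018]. Like Bellec, we use very large signals to expose the bias of a penalty. We combine this with the cyclic monotonicity of subgradients [Rockafellar, 1966]. Damping the feedback geometrically is an existing idea [Xie and Seung, 2003; Zach and Estellers, 2019]. Our contribution is the rate that stability requires.

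Section 2 states the results and Section 3 describes the constructions. Sections 4 and 5 discuss them and their limits. All proofs are in Appendix A.

## 2 Theory

### 2.1 Background and Notation

The layered model is
$$X=D_1\Gamma_1,\qquad \Gamma_{j-1}=D_j\Gamma_j\quad(2\le j\le K),$$
and we observe $Y=X+E$. The columns of $D_j$, called *atoms*, have unit $\ell_2$ norm. Their number is the *width* of layer $j$. An atom is *active* if its coefficient in $\Gamma_j$ is nonzero. The *mutual coherence* $\mu(D)$ is the largest absolute inner product of two distinct atoms.

We use two notions of Szeghy et al. [2022]. The *stripe norm* $\|\Gamma\|_{0,st}$ is the largest number of active atoms that are non-orthogonal to a single atom. The *local amplitude* $\|E\|_L$ is the largest $\ell_2$ norm of the restriction of $E$ to the support of an atom of $D_1$.

**Definition 1.** Let $s$ be a positive integer and $\mu,\epsilon>0$. An *$(s,\mu,\epsilon)$-instance* consists of dictionaries, codes and an attack as above such that $\mu(D_j)\le\mu$ for all $j$, $\|E\|_L\le\epsilon$, and

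- a) the support of each atom of $D_j$ meets the supports of at most $s$ active atoms of $D_j$,
- b) for $j\ge2$, the support of each atom of $D_j$ contains at most $s$ nonzero entries of $\Gamma_{j-1}$.

Condition a) implies $\|\Gamma_j\|_{0,st}\le s$. The usual coherence condition is
$$s\le\frac c2\Big(1+\frac1\mu\Big),\qquad 0<c<1.\tag{C}$$
Under (C), the $\ell_1$ case of [Szeghy et al., 2022, Appendix A.4] shows that suitably weighted LBP activates no wrong atom and satisfies
$$\|\hat\Gamma_j-\Gamma_j\|_\infty\le\frac{2\epsilon}{1-c}\Big(\frac{2\sqrt s}{1-c}\Big)^{j-1}.\tag{1}$$
We use (1) only for comparison.

**Definition 2.** A *convex regularizer* is a proper, lower semicontinuous, convex function $R$ of $Z=(Z_1,\dots,Z_K)$. Given *couplings* $\tau_1,\dots,\tau_K>0$ and $Z_0=Y$, deep pursuit is
$$\hat\Gamma\in\operatorname*{argmin}_Z\ F(Z)+R(Z),\qquad F(Z)=\sum_{j=1}^K\frac{\tau_j}2\|Z_{j-1}-D_jZ_j\|_2^2.\tag{DP}$$

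The programs of Cazenavette et al. and Szeghy et al. have $\tau_j=1$. Our $R$ may contain weighted $\ell_1$, group and elastic norms, groups that span several layers, and the positive coding constraint $Z\ge0$. In all our lower bounds the dictionaries are injective, so the minimizer exists and is unique.

### 2.2 Theoretical Results

Let $\tilde D$ be the block matrix with $D_1,\dots,D_K$ on the diagonal and $-I$ below it, after normalizing its columns. Let $\tilde\Gamma$ be the correspondingly rescaled stacked code. For every choice of groups, norms and weights, the guarantee in [Szeghy et al., 2022, Appendix A.5] requires
$$\|\tilde\Gamma\|_{0,st}<\frac12\Big(1+\frac1{\mu(\tilde D)}\Big).$$
This excludes every nonzero code.

**Proposition 3.** *If $K\ge2$ and $\tilde\Gamma\ne0$, then $\|\tilde\Gamma\|_{0,st}\ge1+\frac1{2\mu(\tilde D)}$.*

Our main theorem shows that a better analysis cannot give a bound like (1).

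**Theorem 4.** *Let $K\ge2$, $s\ge5$, $0<\mu\le1/s$, $\epsilon>0$, $M\ge s+1$ and $B=\lfloor\frac{M-2}{s-1}\rfloor$. Assume that*
$$\tau_{p+1}\ge\frac{\tau_p}{s-4}\quad\text{for some }p<K,$$
*as is the case for unit couplings. Consider $(s,\mu,\epsilon)$-instances with $M\times M$ dictionaries and nonnegative codes.*

1. *There is a list of $4(s-2)$ such instances with the following property. For every convex regularizer, one instance in the list has*
$$\max_j\|\hat\Gamma_j-\Gamma_j\|_\infty>\mu B\epsilon.$$
2. *If $R$ is a seminorm, with or without the constraint $Z\ge0$, then some such instance has*
$$\|\hat\Gamma_K-\Gamma_K\|_\infty>\mu B\epsilon.$$

Taking $s=5$ gives the twelve instances of the abstract. Since $\mu$ can be arbitrarily small, they can satisfy (C) with any $c$. By part 2, a classifier that thresholds one coordinate of the last layer can be fooled despite a margin of $\mu B\epsilon$. Remark 15 gives the version for group sparse codes.

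The linear order in $M$ is attained.

**Theorem 5.** *Assume (C) and $\tau_j=1$. Let $R(Z)=\sum_j\gamma_j\|Z_j\|_1$ with $\gamma_j=\epsilon\big(\frac{1-c}{5\sqrt s}\big)^{j-1}$. On every $(s,\mu,\epsilon)$-instance with widths at most $M$, every minimizer of (DP) satisfies*
$$\max_j\|\hat\Gamma_j-\Gamma_j\|_2\le C(K,s,c)\,M\epsilon.$$

The assumption on the couplings in Theorem 4 is also sharp up to a constant factor.

**Theorem 6.** *Assume (C) and $\tau_{j+1}\le\frac{(1-c)^2}{20s}\tau_j$ for all $j<K$. Let*
$$t_j=\frac{2\epsilon}{1-c}\Big(\frac{4\sqrt s}{1-c}\Big)^{j-1},\qquad R(Z)=\sum_j\tau_jt_j\|Z_j\|_1.$$
*Then on every $(s,\mu,\epsilon)$-instance:*

1. *the minimizer of (DP) is unique,*
2. $\operatorname{supp}\hat\Gamma_j\subseteq\operatorname{supp}\Gamma_j$,
3. *$\|\hat\Gamma_j-\Gamma_j\|_\infty<2t_j$, so every entry of $\Gamma_j$ of magnitude at least $2t_j$ is detected.*

*For nonnegative codes, the same holds under the constraint $Z\ge0$.*

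In Theorem 4 one regularizer must serve several networks. In practice the weights may be learned together with the dictionaries. This does not restore stability.

**Theorem 7.** *Let $K=2$, $\tau_1=\tau_2=1$, $0<\mu<1$ and $\epsilon>0$. Let $q\ge17$ be prime and $M=8q^2+16q$. The two $M\times M$ dictionaries of Section 3.2 have the following property. For every $R(Z)=\sum_{j,\omega}\gamma_{j,\omega}|Z_{j,\omega}|$ with $\gamma_{j,\omega}\ge0$, some $(10,\mu,\epsilon)$-instance with these dictionaries has*
$$\|\hat\Gamma_2-\Gamma_2\|_\infty>\mu q\epsilon\ge\tfrac13\mu\sqrt M\,\epsilon.$$

These constructions let active atoms cancel each other in some coordinates. The layered model allows this, and Aberdam et al. [2019] exploit it, but Sulam et al. [2018] exclude it. Without cancellation, the standard regularizer still fails from depth $O(\log(1/\mu))$ on.

**Theorem 8.** *Let $\tau_j=1$, $\epsilon>0$, $0<\mu\le1/3$ and $\mu(3/2)^{K-1}\ge K$. Let $R(Z)=\sum_j\gamma_j\|Z_j\|_1$ with any $\gamma_j\ge0$. For every integer $B\ge1$ there is a $(3,\mu,\epsilon)$-instance with widths at most $2B+1$, nonnegative codes and entrywise nonnegative active atoms, such that*
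$$\|\hat\Gamma_K-\Gamma_K\|_\infty>\frac{\mu B\epsilon}{3K}.$$

**Remark 9.** No estimator avoids the factor $s^{(K-1)/2}$ in (1) and in Theorem 6. Take $D_1=I$ of size $s^{K-1}$. For $j\ge2$, let the atoms of $D_j$ partition the coordinates of the previous layer, each having $s$ entries equal to $s^{-1/2}$. The two signals $X=\pm\epsilon\mathbf 1$ with $E=-X$ both give $Y=0$, and their last codes are $\pm s^{(K-1)/2}\epsilon$.

## 3 Constructions

### 3.1 Stars

This subsection gives the intuition and is not used in the proofs.

Put $\nu=\sqrt{1-\mu^2}$. A *star* consists of a *hub* atom $e_\star$ and $B$ *leaves* $\nu e_i+\mu e_\star$. Its coherence is $\mu$. If only the hub is active, the code is locally sparse for every $B$. If each leaf acquires a spurious coefficient $\delta$, the hub coefficient compensates by about $\mu B\delta$. A stable method must therefore suppress the leaves.

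Consider two layers with $\ell_1$ weights $\gamma_1,\gamma_2$. The shrinkage of $n$ active atoms in the first layer can excite a leaf in the second layer with strength about $\sqrt n\gamma_1/2$. Through feedback, the shrinkage of $n$ active atoms in the second layer can excite a leaf in the first with strength about $\sqrt n\gamma_2$. So we need roughly
$$\gamma_2>\tfrac12\sqrt n\,\gamma_1\qquad\text{and}\qquad\gamma_1>\sqrt n\,\gamma_2,$$
which is impossible for $n\ge3$. LBP faces only a requirement of the first kind.

A general convex regularizer has no weights to compare. We instead build a closed path of codes along which stability would force the regularizer to increase at every step.

### 3.2 A Fixed Network

The coordinates for Theorem 7 are the pairs $(P,k)$ with $P\in\mathbb F_q^2$ and $1\le k\le8$, together with one hub for each line of $\mathbb F_q^2$ with slope in $\{1,\dots,16\}$.

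For $j\in\{1,2\}$, let $\lambda_j(P,k)$ be the line through $P$ with slope $k+8(j-1)$. The matrix $S_j$ fixes the hub vectors and satisfies
$$S_je_{(P,k)}=\nu e_{(P,k)}+\mu e_{\lambda_j(P,k)}.$$
Let $H$ be the symmetric orthogonal $8\times8$ Sylvester–Hadamard matrix, with entries $\pm1/\sqrt8$. The matrix $Q$ applies $H$ to the eight coordinates of each point and fixes the hubs. The dictionaries are
$$D_1=S_1,\qquad D_2=QS_2.$$
Two distinct atoms of either dictionary have inner product $0$, $\mu^2$ or $\mu$.

## 4 Discussion

Fix $K\ge2$, $s\ge5$ and $\mu$ satisfying (C). Take couplings $\tau_j=\tau^{j-1}$ and choose the best convex regularizer for each width. As $M$ grows, the worst-case coordinatewise error of deep pursuit is

1. $\Theta(\epsilon)$ for $\tau\le(1-c)^2/(20s)$,
2. $\Omega(M\epsilon)$ for $\tau\ge1/(s-4)$,
3. $\Theta(M\epsilon)$ for the published choice $\tau=1$.

Thus stability depends on the couplings, and enlarging the family of regularizers does not change any of these orders. Once the feedback is damped, plain $\ell_1$ norms suffice.

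These are worst-case statements. They do not contradict the experimental gains reported for trained deep pursuit networks. They show that layerwise coherence and local sparsity cannot by themselves certify those gains.

## 5 Conclusions

Merging the layers of LBP into one program can turn a bounded error into one proportional to the width, whichever convex regularizer is fixed. Damping the feedback by a factor of order $s$ per layer is necessary and sufficient to prevent this.

Several questions remain. We have not found the exact constant in the damping threshold. For regularizers that depend on the dictionaries, we treat only weighted $\ell_1$ norms. Our examples use codes of large amplitude and coordinates shared by many inactive atoms. They do not settle the case of convolutional dictionaries with bounded filter size and channel count, or of networks with additional skip connections.

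## A Proofs of the Theorems

Section A.1 contains two lemmas common to all lower bounds. Section A.2 proves Proposition 3. Sections A.3–A.5 prove the lower bounds, and Section A.6 proves the upper bounds.

### A.1 Notations and Optimality

We write $e_\omega$ for a standard basis vector, $\mathbf 1$ for an all-ones vector, and $\nu=\sqrt{1-\mu^2}$. Put $\Delta_0=E$ and $\Delta_j=\hat\Gamma_j-\Gamma_j$. Define
$$r_j=\tau_j(\Delta_{j-1}-D_j\Delta_j),\qquad r_{K+1}=0,\qquad g_j=D_j^Tr_j-r_{j+1}.\tag{2}$$
A letter without a layer index denotes the stacked vector of layers $1,\dots,K$. Then $g=-\nabla F(\hat\Gamma)$, so $\hat\Gamma$ minimizes (DP) exactly when
$$R(Z)\ge R(\hat\Gamma)+\langle g,Z-\hat\Gamma\rangle\quad\text{for all }Z.\tag{3}$$

A *test pair* consists of vectors $v_0,\dots,v_K$ and $h_0=0,h_1,\dots,h_K$ with
$$v_j=D_j^Tv_{j-1},\qquad D_jh_j=h_{j-1}+v_{j-1}/\tau_j.\tag{4}$$
For invertible dictionaries, every $v_0$ determines a test pair.

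**Lemma 10.** *For any $\Delta_0=E,\Delta_1,\dots,\Delta_K$ and any test pair, the vector $g$ defined by (2) satisfies*
$$\langle g,h\rangle=\langle E,v_0\rangle-\langle\Delta_K,v_K\rangle.$$

*Proof.* By (2) and (4),
$$\langle g,h\rangle=\sum_j\langle r_j,D_jh_j-h_{j-1}\rangle=\sum_j\big(\langle\Delta_{j-1},v_{j-1}\rangle-\langle\Delta_j,v_j\rangle\big),$$
and the last sum telescopes. ∎

**Lemma 11.** *Let $R$ be a seminorm. The constraint $Z\ge0$ may be added if $\Gamma\ge0$. Suppose that $\|D_jz\|_2\ge\alpha\|z\|_2$ for all $j$ and $z$, where $\alpha>0$. Then $\|\Delta\|_2$ is bounded in terms of $R$, the couplings, $\alpha$ and $\|E\|_2$, independently of the codes.*

*Proof.* Comparing the objective at $\hat\Gamma$ and $\Gamma$ gives
$$F(\hat\Gamma)\le\frac{\tau_1}2\|E\|_2^2+L\|\Delta\|_2,$$
where $L$ is the Lipschitz constant of the seminorm. Also,
$$\alpha\|\Delta_j\|_2\le\|\Delta_{j-1}\|_2+\sqrt{2F(\hat\Gamma)/\tau_j}.$$
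Induction on $j$ gives $\|\Delta\|_2\le C(1+\|\Delta\|_2^{1/2})$, with $C$ depending only on the stated quantities. ∎

### A.2 The Stacked Coherence Condition

*Proof of Proposition 3.* Put $\delta=(\|\tilde\Gamma\|_{0,st}-1)\mu(\tilde D)$. By Gershgorin's theorem, the Gram matrix of the active atoms of $\tilde D$ is within $\delta$ of the identity in operator norm.

The block $(K,K)$ of $\tilde D^T\tilde D$ is $D_K^TD_K$, and the block $(K-1,K)$ is $-D_K/\sqrt2$. Since $\Gamma_{K-1}=D_K\Gamma_K$, these two blocks give
$$\|\Gamma_{K-1}\|_2^2\ge(1-\delta)\|\Gamma_K\|_2^2,\qquad\frac{\|\Gamma_{K-1}\|_2^2}{\sqrt2}\le\delta\|\Gamma_{K-1}\|_2\|\Gamma_K\|_2.$$
We have $\Gamma_K\ne0$ because $\tilde\Gamma\ne0$. Hence $1-\delta\le2\delta^2$, which means $\delta\ge1/2$. ∎

### A.3 Arbitrary Convex Regularizers

Assume the hypotheses of Theorem 4. Put $n=s-2$ and $\rho_j=\sum_{i\le j}1/\tau_i$. Split the $M$ coordinates of the input and of each layer into

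- $B$ *ordinary blocks*, each with one *carrier* coordinate and $n$ *free* coordinates,
- one *hub block*, with one carrier coordinate and the hub $\star$,
- unused coordinates, on which all codes vanish and all dictionaries act as the identity.

For $\xi\in\mathbb R$ and $y\in\mathbb R^n$, let $[\xi;y]$ be the vector with $\xi$ at the hub, $y$ on the free coordinates of every ordinary block, and zero elsewhere. Let $a$ be the indicator vector of the carriers.

A *move* consists of a layer $\ell\in\{1,\dots,K\}$, an index $k\le n$, a sign $\sigma$, and unit vectors $u_0,\dots,u_K\in\mathbb R^n$ with $u_\ell=e_k$. Its *leaves* are the $k$-th free coordinates of the ordinary blocks in layer $\ell$.

For a given move, choose orthogonal matrices $U_j$ with $U_ju_j=u_{j-1}$. Let $Q_j$ act as $U_j$ on the free coordinates of each ordinary block, and as the identity elsewhere. Let $S$ send $e_\omega$ to $\nu e_\omega+\sigma\mu e_\star$ for each leaf $\omega$, and fix the other basis vectors. Define
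$$D_\ell^\infty=Q_\ell S,\qquad D_j^\infty=Q_j\ \ (j\ne\ell),\qquad E=\epsilon[0;u_0].$$
The *direction* of the move is the vector $h$ with
$$h_j=\begin{cases}\big[-\sigma\rho_j\nu/\mu;\ \rho_ju_j\big],&j<\ell,\\[2pt]\big[-\sigma(\rho_j\nu/\mu+\rho_\ell\mu B/\nu);\ (\rho_\ell/\nu)u_j\big],&j\ge\ell.\end{cases}\tag{5}$$

**Lemma 12.** *If $\|\Delta_K\|_\infty\le\mu B\epsilon$, then the vector $g^\infty$ defined by (2) with the dictionaries $D_j^\infty$ satisfies*
$$\langle g^\infty,h\rangle\ge(1-\nu)B\epsilon>0.$$

*Proof.* We have $Q_j[\xi;\alpha u_j]=[\xi;\alpha u_{j-1}]$, and
$$S[\xi;\alpha e_k]=[\xi+\sigma\mu B\alpha;\ \nu\alpha e_k],\qquad S^T[\xi;\alpha e_k]=[\xi;\ (\nu\alpha+\sigma\mu\xi)e_k].$$
Let $v_j=[-\sigma\nu/\mu;u_j]$ for $j<\ell$, and $v_j=[-\sigma\nu/\mu;0]$ for $j\ge\ell$. The formulas above show that $v$ and $h$ satisfy (4). Now $\langle E,v_0\rangle=B\epsilon$ and $|\langle\Delta_K,v_K\rangle|\le\nu B\epsilon$, so Lemma 10 applies. ∎

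A *state* is a nonnegative tuple $x=(x_1,\dots,x_K)$ with $x_j=[\xi_j;y_j]$. Its layers need not be related to each other. A move is *allowed* at $x$ if the $k$-th entry of $y_\ell$ is zero. The carriers turn any state into a code of the layered model.

**Lemma 13.** *Let a move be allowed at $x$. For all large $T$ there is an $(s,\mu,\epsilon)$-instance with nonnegative codes and attack $E=\epsilon[0;u_0]$ such that, as $T\to\infty$,*
$$\Gamma_j=T^2a+Tx_j+O(1),\qquad D_j\to D_j^\infty.$$

*Proof.* Let $\Gamma_j$ equal $Tx_j$ away from the carriers. In each block $b$, including the hub block, give the carrier the value
$$\sqrt{T^4-T^2\|x_{j,b}\|_2^2}=T^2+O(1).$$
Every block of $\Gamma_j$ then has norm $T^2$.

Let $W_j$ act on each block as the plane rotation taking the carrier's basis vector to $\Gamma_{j,b}/T^2$, and as the identity on the unused coordinates. Then $\Gamma_j=T^2W_ja$ and $W_j\to I$. Put $W_0=I$, $\Gamma_0=X=T^2a$ and
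$$P_j=W_{j-1}Q_jW_j^T.$$
This matrix is orthogonal and block diagonal. Since $Q_ja=a$, it maps $\Gamma_j$ to $\Gamma_{j-1}$.

Set $D_j=P_j$ for $j\ne\ell$. Obtain $D_\ell$ from $P_\ell$ by replacing each leaf column $d$ with $\nu d+\sigma\mu e_\star$. The leaves are inactive because the move is allowed, so $D_j\Gamma_j=\Gamma_{j-1}$ for all $j$. Also $D_j\to D_j^\infty$.

It remains to check Definition 1. All atoms have unit norm. Two leaves have inner product $\mu^2$. A leaf and an atom of the hub block have inner product at most $\mu$ in absolute value. All other pairs are orthogonal.

Every atom has at most $n+2=s$ nonzero entries, which gives b). A leaf meets at most $n$ active atoms of its own block and two of the hub block. Any other atom meets only active atoms of its own block, or only itself if it is unused. This gives a). Finally, the support of an atom meets at most one ordinary block, so $\|E\|_L\le\epsilon$. ∎

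**Lemma 14.** *There are states $x^1,\dots,x^{4n},x^{4n+1}=x^1$ and numbers $\eta_i>0$ such that $x^{i+1}=x^i+\eta_ih^i$, where $h^i$ is the direction of a move allowed at $x^i$.*

*Proof.* Since $\rho_p\ge1/\tau_p$ and $\nu\ge1-\mu^2\ge1-1/n$,
$$\frac{\rho_{p+1}}{\rho_p}\le1+\frac{\tau_p}{\tau_{p+1}}\le n-1\le\nu n.$$
Hence $w=\sqrt{\rho_{p+1}/(\nu\rho_p)}$ lies in $[1,\sqrt n]$.

Let $f_k$ be the normalization of $t\mathbf 1+(1-t)e_k\in\mathbb R^n$. As $t$ runs from $0$ to $1$, the sum $\sum_kf_k$ runs through multiples of $\mathbf 1$, from $\mathbf 1$ to $\sqrt n\,\mathbf 1$. Fix $t$ so that $\sum_kf_k=w\mathbf 1$. The $f_k$ are nonnegative unit vectors.

A *round* with sign $\sigma$ starts at $(y_p,y_{p+1})=(0,w\mathbf 1)$ and has $2n$ moves. All of them use this sign, and $u_j=\sigma e_1$ for $j\notin\{p,p+1\}$.

1. For $k=1,\dots,n$, take $\ell=p$, $u_p=e_k$, $u_{p+1}=-f_k$ and $\eta=\nu/\rho_p$. By (5), the step adds $(e_k,-f_k)$ to $(y_p,y_{p+1})$. These steps end at $(\mathbf 1,0)$.
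2. For $k=1,\dots,n$, take $\ell=p+1$, $u_p=-f_k$, $u_{p+1}=e_k$ and $\eta=1/(w\rho_p)$. By (5) and the choice of $w$, the step adds $(-f_k/w,\,we_k)$. These steps end at $(0,w\mathbf 1)$.

Each move is allowed when it is made, and $y_p,y_{p+1}$ stay nonnegative.

By (5), the changes of all hub values and of all other $y_j$ are odd in $\sigma$. A round with $\sigma=1$ followed by one with $\sigma=-1$ therefore restores them too. Choose their initial values large enough that they remain nonnegative throughout. ∎

*Proof of Theorem 4.* Apply Lemma 13, with a common $T$, to the $4n$ states and moves of Lemma 14. This gives the list of instances. We index it cyclically and write $\hat\Gamma^i$ for the minimizer on instance $i$.

Fix $A<\infty$. Suppose that some convex regularizer gives, on every instance in the list,
$$\|\Delta^i_K\|_\infty\le\mu B\epsilon\qquad\text{and}\qquad\|\Delta^i\|_\infty\le A.\tag{6}$$
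The error terms below depend on $A$ and the construction, but not on $R$. Lemmas 13 and 14 give
$$\hat\Gamma^{i+1}-\hat\Gamma^i=T\eta_ih^i+O(1).$$
By (2) and (6), $g^i=O(1)$, and replacing the dictionaries by their limits changes $g^i$ by $o(1)$. Therefore (3) and Lemma 12 yield
$$R(\hat\Gamma^{i+1})-R(\hat\Gamma^i)\ge\langle g^i,\hat\Gamma^{i+1}-\hat\Gamma^i\rangle\ge T\big(\eta_i(1-\nu)B\epsilon-o(1)\big).$$
For $T$ above a threshold independent of $R$, all right-hand sides are positive. The values $R(\hat\Gamma^i)$ are finite, so the left-hand sides sum to zero. This contradiction shows that (6) fails on some instance.

Taking $A=\mu B\epsilon$ proves part 1.

For part 2, note that the limit dictionaries are invertible. Lemma 11 thus gives an $A$ such that the second condition in (6) holds on all instances for all large $T$. The first condition must then fail on one of them. ∎

**Remark 15.** Suppose that each layer is partitioned into at least $G\ge s+1$ groups. Place the used coordinates of each layer in distinct groups, with $B=\lfloor(G-2)/(s-1)\rfloor$. Now count every atom of an active group as active. This adds only unused atoms, which meet no other atom. Hence Theorem 4 holds with this $B$ even if Definition 1 is imposed on whole active groups.

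### A.4 Weights Fitted to the Dictionaries

*Proof of Theorem 7.* Suppose that $\|\Delta_2\|_\infty\le\mu q\epsilon$ on all $(10,\mu,\epsilon)$-instances with these dictionaries.

Fix $j\in\{1,2\}$, put $i=3-j$, and fix a line $\lambda$ of slope $k+8(j-1)$ with $1\le k\le 8$. Let $\mathbf 1_\lambda=\sum_{P\in\lambda}e_{(P,k)}$. Write $z^\circ$ for $z$ with its hub entries set to zero. Then $(S_1z)^\circ=(S_2z)^\circ=\nu z^\circ$.

*The test pair.* Take
$$\begin{aligned}E&=\epsilon\mathbf 1_\lambda,&v_0&=\mathbf 1_\lambda-\tfrac\nu\mu e_\lambda&&\text{if }j=1,\\E&=\epsilon Q\mathbf 1_\lambda,&v_0&=\tfrac1\nu Q\mathbf 1_\lambda-\tfrac\nu\mu e_\lambda&&\text{if }j=2.\end{aligned}$$
In both cases $\|E\|_L\le\epsilon$ and $\langle E,v_0\rangle\ge q\epsilon$. By (4), $v_1=-\frac\nu\mu e_\lambda$ if $j=1$, and $v_1=Q\mathbf 1_\lambda-\frac\nu\mu e_\lambda$ if $j=2$. It follows that
$$v_2=-\frac\nu\mu e_\lambda,\qquad\nu^2h_i^\circ=Q\mathbf 1_\lambda,\qquad\nu^2h_j^\circ=\beta_j\mathbf 1_\lambda,$$
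where $\beta_1=\nu$ and $\beta_2=(1+\nu^2)/\nu$. By Lemma 10, every instance with this attack has $\langle g,h\rangle\ge(1-\nu)q\epsilon>0$.

*The codes.* For $P\in\lambda$, choose $m=m(P)$ minimizing $\gamma_{i,(P,m)}$, and put
$$x_P=8H_{mk}e_m-He_k\in\mathbb R^8.$$
Then $(Hx_P)_k=0$. The signs of $x_P$ are opposite to those of $He_k$, except at $m$. Let $x$ have these blocks and vanish elsewhere.

Set $\Gamma_2^\circ=Tx$ if $j=1$, and $\Gamma_2^\circ=TQx$ if $j=2$. Give every hub entry of $\Gamma_2$ the value $\sigma T^2$, where $\sigma=\pm1$, and put $\Gamma_1=D_2\Gamma_2$. Then $\Gamma_i^\circ$ is a positive multiple of $x$, and $\Gamma_j$ vanishes on the support of $\mathbf 1_\lambda$.

Every other line meets $\lambda$ in at most one point. Hence each hub coordinate lies in the support of at most one active non-hub atom in each layer. An atom therefore meets at most $8+1+1$ active atoms, and it has at most nine nonzero entries. So this is a $(10,\mu,\epsilon)$-instance.

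*The inequalities.* By Lemma 11, for large $T$ the signs of $\hat\Gamma$ and $\Gamma$ agree on all hubs, and on the support of $x$ in layer $i$. By (3), each entry of $g$ is bounded by its weight, and on these coordinates it equals the weight times the sign.

The total contribution of the hubs to $\langle g,h\rangle$ is odd in $\sigma$, so we can make it nonpositive. The smallest of eight weights is at most their mean. Therefore
$$0<\nu^2\langle g,h\rangle\le\beta_j\sum_{P\in\lambda}\gamma_{j,(P,k)}-\frac{1-2/8}{\sqrt8}\sum_{P\in\lambda}\sum_{m=1}^8\gamma_{i,(P,m)}.$$

Let $\Sigma_j$ be the total non-hub weight of layer $j$. Sum the last inequality over the $8q$ lines belonging to layer $j$. Every point lies on eight of them, one for each $k$, so
$$\beta_1\Sigma_1>\frac6{\sqrt8}\Sigma_2,\qquad\beta_2\Sigma_2>\frac6{\sqrt8}\Sigma_1.$$
Both totals are thus positive, and $\beta_1\beta_2>9/2$. But $\beta_1\beta_2=1+\nu^2<2$. ∎

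### A.5 Signals without Cancellation

*Proof of Theorem 8.* We construct one instance for each $\ell\in\{1,\dots,K\}$. Put $\theta=\mu$ if $\ell=1$, and $\theta=0$ otherwise. In $\mathbb R^2$, take the orthogonal vectors
$$d=\tfrac1{13}(12,5),\qquad w=\tfrac1{13}\sqrt{1-\mu^2-\theta^2}\,(5,-12).$$
Then $7/9\le\|w\|_2^2\le1$. For $\ell\ge2$, we also have $\langle\mathbf 1,w\rangle=-7\nu/13\le-1/2$.

*The instance.* The input and the layers $j\le\ell$ have $B$ blocks of size two and one hub. Let $D_j=I$ for $j<\ell$. The dictionary $D_\ell$ has the hub atom $e_\star$ and, in each block, the *main atom* $d$ and the leaf $w+\theta d+\mu e_\star$.

The layers $j>\ell$ keep only the main coordinates and the hub. The matrix $D_{\ell+1}$ is their coordinate embedding, and the later dictionaries are identities.

In the layers $j\ge\ell$, let the code equal $T$ on the main coordinates and the hub, and zero on the leaves. In earlier layers it then equals $Td$ on each block and $T$ at the hub. Let $E$ equal $\epsilon w$ on each block and zero at the hub. This is a $(3,\mu,\epsilon)$-instance with nonnegative codes and nonnegative active atoms.

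*The test pair.* Put $\iota=1$ if $\ell<K$, and $\iota=0$ if $\ell=K$. On each block, use the following values.

| Layer | $v_j$ | $h_j$ |
|---|---|---|
| $j<\ell$ | $w/\ell$ | $jw/\ell$ |
| $j=\ell$, listed as (main, leaf) | $(0,-\iota)$ | $(-\theta,1)$ |
| $j>\ell$ | $0$ | $-\theta$ |

Give every $v_j$ the hub entry $\xi=-(\|w\|_2^2/\ell+\iota)/\mu$. Give $h_j$ the hub entry $j\xi$ for $j<\ell$, and $j\xi-\mu B$ for $j\ge\ell$. Substitution verifies (4). In particular, the inner product of a leaf with $v_{\ell-1}$ is $\|w\|_2^2/\ell+\mu\xi=-\iota$. We have $v_K=\xi e_\star$ and $|\xi|\le2/\mu$.

*The inequalities.* Suppose that all these instances have $\|\Delta_K\|_\infty\le\mu B\epsilon/(3K)$. Lemma 10 gives
$$\langle g,h\rangle\ge\frac{B\epsilon}K\Big(\frac79-\frac23\Big)>0.$$
For large $T$, Lemma 11 shows that $\hat\Gamma$ is positive on all active coordinates. There the entries of $g_j$ equal $\gamma_j$. The hub entries of $h$ are negative, so
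$$0<\frac{\langle g,h\rangle}B\le\gamma_\ell+\frac{\langle\mathbf 1,w\rangle}\ell\sum_{j<\ell}j\gamma_j-\theta\sum_{j\ge\ell}\gamma_j.$$
For $\ell=1$, this says $\gamma_1>\mu\sum_j\gamma_j$. For $\ell\ge2$, it gives $\sum_{j\le\ell}j\gamma_j>\frac32\sum_{j<\ell}j\gamma_j$. Consequently
$$\gamma_1>\frac\mu K\sum_{j\le K}j\gamma_j\ge\frac\mu K\Big(\frac32\Big)^{K-1}\gamma_1\ge\gamma_1,$$
a contradiction. ∎

### A.6 Mutual Coherence and the Upper Bounds

We use the dual certificate method of Fuchs [2004] and Tropp [2006], with local estimates as in Papyan et al. [2017b]. Fix an $(s,\mu,\epsilon)$-instance satisfying (C). Put $\Lambda_j=\operatorname{supp}\Gamma_j$ and $G_j=D_j^TD_j$. By Cauchy–Schwarz, $\|D_1^TE\|_\infty\le\epsilon$.

**Lemma 16.** *Let $z$ be supported in $\Lambda_j$.*

1. $\frac12\|z\|_2^2\le\|D_jz\|_2^2\le\frac32\|z\|_2^2$.
2. *$\|D_jz\|_\infty\le\sqrt{3s/2}\,\|z\|_\infty$. If $j<K$, also $\|D_{j+1}^Tz\|_\infty\le\sqrt s\,\|z\|_\infty$.*
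3. *Let $\kappa,b\ge0$, and suppose that $\operatorname{sgn}(z_\omega)\,((G_j+\kappa I)z)_\omega\le b$ for all $\omega\in\Lambda_j$. Then*
$$\|z\|_\infty\le\frac{2b}{2-c},\qquad|(G_jz)_\omega|\le\frac{cb}{2-c}\quad(\omega\notin\Lambda_j).$$

*Proof.* Condition (C) gives
$$s\mu\le\frac c2(1+\mu),\qquad1-(s-1)\mu\ge(1+\mu)\Big(1-\frac c2\Big)\ge\frac12.$$
Part 1 follows from Definition 1a) and Gershgorin's theorem.

A row of the active subdictionary has at most $s$ nonzero entries by Definition 1a), and norm at most $\sqrt{3/2}$ by part 1. This proves the first bound of part 2. The second follows from Definition 1b) and Cauchy–Schwarz.

For part 3, an index maximizing $|z_\omega|$ gives $(1-(s-1)\mu)\|z\|_\infty\le b$. Outside $\Lambda_j$ we have $|(G_jz)_\omega|\le s\mu\|z\|_\infty$. Now use the displayed inequalities. ∎

*Proof of Theorem 6.* Let $\hat\Gamma$ minimize (DP) among the vectors with $\operatorname{supp}Z_j\subseteq\Lambda_j$, under the constraint $Z\ge0$ if it is imposed. By Lemma 16(1), $F$ is strongly convex on this set. The restricted minimizer therefore exists and is unique.

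Put $\kappa_j=\tau_{j+1}/\tau_j$ and $\kappa_K=0$. Equation (2) reads
$$g_j/\tau_j=u_j-(G_j+\kappa_jI)\Delta_j,\qquad u_j=D_j^T\Delta_{j-1}+\kappa_jD_{j+1}\Delta_{j+1},$$
where the last term is absent for $j=K$. Let $m=\max\{1,\max_j\|\Delta_j\|_\infty/(2t_j)\}$. Lemma 16(2), the bound on $D_1^TE$ and the choice of $t_j$ give
$$\|u_j\|_\infty\le m(1-c)t_j\Big(\frac12+\frac{8\sqrt{3/2}}{20}\Big)<m(1-c)t_j.$$

Replacing one coordinate $\hat\Gamma_{j,\omega}$ by $\Gamma_{j,\omega}$ preserves feasibility. The optimality condition of the restricted problem thus gives
$$g_{j,\omega}\Delta_{j,\omega}\ge-\tau_jt_j|\Delta_{j,\omega}|\qquad(\omega\in\Lambda_j).$$
So Lemma 16(3) applies to $\Delta_j$ with $b=\|u_j\|_\infty+t_j<m(2-c)t_j$. It yields $\|\Delta_j\|_\infty<2mt_j$ for every $j$. This forces $m=1$ and proves the error bound.

For $\omega\notin\Lambda_j$, the same lemma now gives
$$|g_{j,\omega}|/\tau_j<(1-c)t_j+ct_j=t_j.$$
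By convexity of $F$ and restricted optimality, every feasible $Z$ satisfies
$$F(Z)+R(Z)-F(\hat\Gamma)-R(\hat\Gamma)\ge\sum_j\sum_{\omega\notin\Lambda_j}\big(\tau_jt_j-|g_{j,\omega}|\big)|Z_{j,\omega}|.$$
Hence $\hat\Gamma$ is a global minimizer. Every global minimizer is supported in the sets $\Lambda_j$, so it equals $\hat\Gamma$. ∎

*Proof of Theorem 5.* Entries of $E$ outside the supports of all atoms do not affect the minimizers, so set them to zero. Then $\|E\|_2^2\le M\epsilon^2$.

We build a certificate backwards from $\bar r_{K+1}=0$. Let $z_j$ be the vector supported in $\Lambda_j$ that solves
$$G_jz_j=\gamma_j\operatorname{sgn}\Gamma_j+\bar r_{j+1}\quad\text{on }\Lambda_j.$$
It exists by Lemma 16(1). Put $\bar r_j=D_jz_j$ and $\bar g_j=D_j^T\bar r_j-\bar r_{j+1}$.

Assume inductively that $\|\bar r_{j+1}\|_\infty\le\frac{1-c}2\gamma_j$. Lemma 16(3), with $b=\frac{3-c}2\gamma_j$, gives $\|z_j\|_\infty\le2\gamma_j$. For $j\ge2$, Lemma 16(2) then gives
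$$\|\bar r_j\|_\infty\le\sqrt{6s}\,\gamma_j\le\frac{1-c}2\gamma_{j-1},$$
which continues the induction.

On $\Lambda_j$ we have $\bar g_j=\gamma_j\operatorname{sgn}\Gamma_j$. Outside it,
$$|\bar g_{j,\omega}|\le\Big(\frac{c(3-c)}{2(2-c)}+\frac{1-c}2\Big)\gamma_j=\frac{\gamma_j}{2-c}.$$
Moreover, $\|\bar r\|_2^2\le6M\sum_j\gamma_j^2\le7M\epsilon^2$.

We turn the certificate into an error bound as in Burger and Osher [2004]. Split $\Delta_j=\Delta_j^{\rm in}+\Delta_j^{\rm out}$ into its parts on and off $\Lambda_j$. Then
$$R(\hat\Gamma)-R(\Gamma)\ge\langle\bar g,\Delta\rangle+\frac{1-c}2\sum_j\gamma_j\|\Delta_j^{\rm out}\|_1,$$
and $\langle\bar g,\Delta\rangle=\langle\bar r_1,E\rangle-\langle\bar r,r\rangle$. Optimality gives
$$\frac12\|r\|_2^2+R(\hat\Gamma)\le\frac12\|E\|_2^2+R(\Gamma).$$
Combining these and completing the square, we obtain
$$\frac12\|r-\bar r\|_2^2+\frac{1-c}2\sum_j\gamma_j\|\Delta_j^{\rm out}\|_1\le\frac12\big(\|E\|_2+\|\bar r\|_2\big)^2\le7M\epsilon^2.$$
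Thus $\|r\|_2=O(\sqrt M\epsilon)$ and $\|\Delta_j^{\rm out}\|_1=O(M\epsilon)$, with constants depending only on $K,s,c$.

Finally, $D_j\Delta_j=\Delta_{j-1}-r_j$ and the atoms have unit norm. Lemma 16(1) gives
$$\frac1{\sqrt2}\|\Delta_j^{\rm in}\|_2\le\|\Delta_{j-1}\|_2+\|r_j\|_2+\|\Delta_j^{\rm out}\|_1.$$
Induction on $j$ proves $\|\Delta_j\|_2=O(M\epsilon)$. ∎
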